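# Exp-Concave Online Optimization Over Time-Varying Unbalanced Networks: A Counterexample and a Short Proof of Logarithmic Regret for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider $n$ agents that face Lipschitz, exp-concave losses on a compact convex subset of $\mathbb R^m$ and communicate over jointly strongly connected digraphs. The main theorem of Wu and Tian (IEEE Access, 2024) asserts that their distributed Newton step projection algorithm has logarithmic regret in this setting. We show that the theorem is false as stated: the regret is linear for two agents with fixed quadratic losses on a complete graph. We then prove the asserted inequality, with the same assumptions and constants, for a corrected Newton step algorithm. The agents know $n$ and their own indices, share a starting point and a round counter, and relay messages of $O(nm)$ numbers. They know neither out-degrees nor the connectivity period. A waiting rule makes their decisions identical in all but a bounded number of rounds, so the proof reduces to one counting argument and the centralized Newton step calculation. The bound also holds for the regret of each agent on the global loss.

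**INDEX TERMS** Distributed optimization, online convex optimization, exp-concavity, online Newton step, time-varying unbalanced directed graphs.

## I. INTRODUCTION

In online convex optimization, each decision is made before its loss is known, and performance is measured by regret against the best fixed decision. Gradient descent has regret $O(\sqrt T)$ over $T$ rounds [2]. For exp-concave losses, the online Newton step (ONS) of Hazan, Agarwal and Kale [3] reduces this to $O(\log T)$.

Distributed versions must also cope with the network. Yan et al. [4] used doubly stochastic averaging. Akbari et al. [5] allowed time-varying digraphs, provided out-degrees are known. Mai and Abed [6] avoided out-degrees on a fixed digraph by dividing gradients by an estimate of the Perron vector. Liang, Song and Yuan [7] explained why such estimates fail on changing graphs, and gave an alternative for offline problems.

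For exp-concave losses, Wu and Tian [1] combined Perron rescaling with local Newton steps and claimed logarithmic regret on time-varying unbalanced networks. The closest other result we know is that of Qiu, Zhang and Wan [8]. They obtain regret $O(\log^2T)$ for each agent on the global loss, on a fixed undirected graph, using gossip messages of $O(m)$ numbers. Their proof combines an accelerated gossip estimate, a treatment of the resulting errors, and a stability lemma for delayed ONS.

Our aim was a simple proof of the main theorem of [1]. **That theorem is false for the algorithm it concerns** (Theorem 4), so no proof of it as stated exists. We prove instead that its inequality holds under its hypotheses once the algorithm is changed (Theorem 3). In the new algorithm the agents relay gradient sums instead of averaging decisions. They then disagree in only a bounded number of rounds, and in all other rounds they act as a single learner. The regret proof needs no mixing estimate, Perron vector, gossip error or stability lemma. Our messages are longer than those of [8] and carry agent indices, so we do not improve on [8] in its gossip model.

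Several ingredients are borrowed. The Newton step calculation is from [3]. Holding a decision fixed on a block of rounds is used in [8], [9], and the Cauchy–Schwarz step on a block appears in [8]. Alternating between copies of a learner to absorb delay is due to Weinberger and Ordentlich [10]. Relayed gradients are treated as delayed feedback in [11]. Waiting for everyone's message and lengthening timeouts are classical in distributed computing [12], [13]. The mechanism of the counterexample, unequal adaptive step sizes at two nodes, was identified by Chen et al. [14] for decentralized Adam. What we add is the counterexample to [1], the particular waiting rule, and the resulting short proof.

Section II states the problem and the claim of [1]. Section III presents and analyzes the corrected algorithm. Section IV gives the counterexample, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATION

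The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$th unit vector. For a positive definite matrix $H$, let $\|v\|_H^2=v^\top Hv$, and let $\Pi^H_{\mathcal X}(v)$ be the point of $\mathcal X$ nearest to $v$ in this norm. Logarithms are natural.

### B. DISTRIBUTED ONLINE CONVEX OPTIMIZATION PROBLEM

In round $t$, agent $i\in V=\{1,\dots,n\}$ plays $x_i(t)\in\mathcal X$, learns its own loss $f_{t,i}$, and broadcasts one message. Put $F_t=\sum_i f_{t,i}$, and let $x^*$ minimize $\sum_{t\le T}F_t$ on $\mathcal X$. Define

$$R_T=\sum_{t=1}^T\sum_{i=1}^n\big(f_{t,i}(x_i(t))-f_{t,i}(x^*)\big),\qquad R_{T,j}=\sum_{t=1}^T\big(F_t(x_j(t))-F_t(x^*)\big).$$

The regret studied in [1] is $R_T$. It can be made logarithmic with no communication, by letting each agent run ONS alone. We therefore also bound $R_{T,j}$, which does require cooperation. All five assumptions below are those of [1].

**Assumption 1:** $\mathcal X\subset\mathbb R^m$ is nonempty, convex and compact, with diameter at most $D$.

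**Assumption 2:** Each $f_{t,i}$ is differentiable, and $\|\nabla f_{t,i}\|\le L$ on $\mathcal X$.

**Assumption 3:** Each $e^{-\alpha f_{t,i}}$ is concave on $\mathcal X$, where $\alpha>0$.

As in [1], set

$$\beta=\tfrac12\min\Big\{\frac1{4LD},\alpha\Big\},\qquad \epsilon=\frac1{\beta^2D^2}.$$

In particular $\beta LD\le1/8$. The next two facts are standard [3], and we include their proofs.

**Lemma 1:** Let $f=f_{t,i}$, let $w,x\in\mathcal X$, and put $p=\nabla f(w)^\top(w-x)$. Then $f(w)-f(x)\le p-\frac\beta2p^2$.

*Proof:* Since $2\beta\le\alpha$, the function $e^{-2\beta f}$ is concave. Its tangent at $w$ gives $e^{-2\beta f(x)}\le e^{-2\beta f(w)}(1+2\beta p)$. Take logarithms and use $\log(1+v)\le v-v^2/4$ with $v=2\beta p\in[-\frac14,\frac14]$. ∎

**Lemma 2:** For $x\in\mathcal X$ and $v\in\mathbb R^m$, we have $\|\Pi^H_{\mathcal X}(v)-x\|_H\le\|v-x\|_H$.

*Proof:* The point $w=\Pi^H_{\mathcal X}(v)$ satisfies the optimality condition $(v-w)^\top H(w-x)\ge0$. Expand $\|(v-w)+(w-x)\|_H^2$. ∎

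### C. COMMUNICATION NETWORK

Agent $i$ hears agent $j$ in round $t$ when $(j,i)$ is an edge of the digraph $G(t)$.

**Assumption 4:** For some $B$, the union of any $B$ consecutive graphs $G(t)$ is strongly connected.

**Assumption 5:** The weight matrices $A(t)=[a_{ij}(t)]$ are row-stochastic. For some $\gamma>0$, we have $a_{ij}(t)>\gamma$ if $j=i$ or $(j,i)$ is an edge of $G(t)$, and $a_{ij}(t)=0$ otherwise.

Define the *flooding time* $\tau$ as the least positive integer with the following property. Any item held by an agent at the start of any round $t\ge1$, and rebroadcast by all its holders, is held by everyone at the end of round $t+\tau-1$. By Assumption 4, the set of holders grows every $B$ rounds until it equals $V$. Hence $\tau\le nB$.

Write $A(s{:}k)=A(s-1)\cdots A(k)$. Under Assumption 5, $\tau$ is also the least positive integer such that all entries of $A(t+\tau{:}t)$ are positive for every $t\ge1$.

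### D. THE CLAIMED BOUND

The algorithm of [1], called DONSPA there, starts from $H_i(0)=\epsilon I$, $z_i(0)=e_i$ and $x_i(1)\in\mathcal X$. With $y_i(t)=\sum_ja_{ij}(t)x_j(t)$ and $\nabla_{t,i}=\nabla f_{t,i}(y_i(t))$, it sets

$$
\begin{aligned}
H_i(t)&=H_i(t-1)+\nabla_{t,i}\nabla_{t,i}^\top,\qquad z_i(t+1)=\sum_ja_{ij}(t)z_j(t),\\
x_i(t+1)&=\Pi_{\mathcal X}^{H_i(t)}\Big(y_i(t)-\frac{H_i(t)^{-1}\nabla_{t,i}}{\beta z_{ii}(t)}\Big).
\end{aligned}\tag{1}
$$

Theorem 3 of [1] asserts that, under Assumptions 1–5, DONSPA satisfies

$$R_T\le(\tilde C_1+\tilde C_2+\tilde C_3)+(\tilde C_3+\tilde C_4)\log T,\tag{2}$$

where

$$
\begin{aligned}
\tilde C_1&=\frac{\beta n\epsilon D^2}{2D_2},&
\tilde C_2&=\frac{nL(CD_1+D_2)}{(1-\lambda)D_2}\max_i\|x_i(1)\|,\\
\tilde C_3&=\frac{n(CD_1+D_2)(M_1+M_2)^2m^2L^2}{2(1-\lambda)\beta\mu D_2M_1M_2\hat L^2},\quad&
\tilde C_4&=\frac{nmD_3}{2\beta D_2}.
\end{aligned}
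$$

Here $C>0$, $\lambda\in(0,1)$ and the probability vectors $\pi(k)$ are such that

$$\big|[A(s{:}k)]_{ij}-\pi_j(k)\big|\le C\lambda^{s-k}\qquad(s\ge k).\tag{3}$$

The other network constants, with extrema over $i\in V$ and $t\ge0$, are

$$\mu=\inf z_{ii}(t),\quad D_1=\sup_t\sum_i\frac{\pi_i(t+1)}{z_{ii}(t)},\quad D_2=\inf\frac{\pi_i(t+1)}{z_{ii}(t)},\quad D_3=\sup\frac{\pi_i(t+1)}{z_{ii}(t)^2}.$$

Finally, $M_1$ and $M_2$ are the largest and smallest eigenvalues of the matrices $H_i(t)$. The number $\hat L>0$ satisfies $\hat L^2\le t^{-1}\sum_{r\le t}\|\nabla_{r,i}\|^2$ for all $i,t$, so $\hat L\le L$. We need these quantities only to compare our results with (2).

## III. MAIN RESULTS

### A. DISTRIBUTED NEWTON STEP ALGORITHM WITH WAITING

All agents play the same sequence of points $w_1,w_2,\dots$, although they may switch at different times. Agent $i$ plays $w_k$ during its *phase* $k$, which begins in round $s_{k,i}$. Put $t_0=0$ and

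$$t_k=\max_is_{k,i},\qquad b_k=t_k-t_{k-1},\qquad I_k=\{t_k,\dots,t_k+b_k-1\}.$$

The waiting rule is that nobody leaves phase $k$ before the block $I_k$ is over. The block gradients are

$$g_{k,i}=\sum_{t\in I_k}\nabla f_{t,i}(w_k),\qquad g_k=\sum_{i=1}^ng_{k,i}.$$

The vector $g_k$ travels through the network during phase $k+1$ and determines the decision of phase $k+2$:

$$H_{k+2}=H_k+\frac{g_kg_k^\top}{nb_k},\qquad w_{k+2}=\Pi_{\mathcal X}^{H_{k+2}}\Big(w_k-\frac1\beta H_{k+2}^{-1}g_k\Big).\tag{4}$$

On entering phase $k$, agent $i$ creates its *phase-$k$ report* $(k,i,s_{k,i},g_{k-1,i})$. Anyone holding all $n$ phase-$k$ reports can compute $t_k$, $b_k$ and $g_{k-1}$.

> **Algorithm 1** (agent $i$)
>
> **Input:** $\mathcal X,\beta,\epsilon,n$, and a point $w_1=w_2\in\mathcal X$ common to all agents.
>
> Set $H_1=H_2=n\epsilon I$ and $k=1$. Create the report $(1,i,1,0)$.
>
> **For** $t=1,2,\dots$:
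>
> 1. Play $x_i(t)=w_k$ and record $\nabla f_{t,i}(w_k)$.
> 2. Broadcast the reports held, and keep those received.
> 3. **If** all $n$ phase-$k$ reports are held **and** $t+1\ge t_k+b_k$:
>    - create the report $(k+1,i,t+1,g_{k,i})$;
>    - if $k\ge2$, compute $H_{k+1}$ and $w_{k+1}$ from $g_{k-1}$ by (4);
>    - increase $k$ by one.

The gradients that make up $g_{k,i}$ have been recorded by step 3, because $s_{k,i}\le t_k$ and $t_k+b_k-1\le t$. All agents obtain the same $H_k$ and $w_k$, since they apply the same formulas to the same reports.

### B. CONVERGENCE OF THE ALGORITHM

We treat consensus first and optimization second. Let $S=\bigcup_kI_k$.

**Theorem 1:** Under Assumption 4, Algorithm 1 satisfies $1\le b_k\le\tau$ for all $k$. Every agent plays $w_k$ throughout $I_k$, and at most $\tau-1$ rounds lie outside $S$.

*Proof:* We have $t_1=b_1=1$. Suppose that all agents reach phase $k$ and that $1\le b_k\le\tau$. All phase-$k$ reports exist at the start of round $t_k$, so everyone holds them at the end of round $t_k+\tau-1$. Both conditions of step 3 are met by then. Together with the waiting rule, this gives

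$$t_k+b_k\le s_{k+1,i}\le t_k+\tau\qquad(i\in V).$$

Thus every agent is in phase $k$ throughout $I_k$. Maximizing over $i$ gives $b_k\le b_{k+1}\le\tau$, which completes the induction.

The interval $[t_k,t_{k+1})$ has $b_{k+1}$ rounds, and $I_k$ consists of the first $b_k$ of them. These intervals partition the rounds, so the number of rounds outside $S$ is $\sum_k(b_{k+1}-b_k)\le\tau-1$. ∎

**Remark 1:** Each round lost to waiting lengthens all later blocks by one, and no block is longer than $\tau$. This is why the agents need not know $\tau$ or $B$.

**Theorem 2:** Under Assumptions 1–4, Algorithm 1 satisfies, for every $x\in\mathcal X$,

$$\sum_k\ \sum_{t\in I_k,\ t\le T}\big(F_t(w_k)-F_t(x)\big)\le\frac n\beta+\frac{nm\tau}\beta\log\Big(1+\frac T{64}\Big).$$

*Proof:* Replace all losses after round $T$ by zero. This changes no decision up to round $T$, and lets us sum over whole blocks. Let $r_k=\sum_{t\in I_k}(F_t(w_k)-F_t(x))$, and put

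$$u_k=w_k-x,\qquad\Phi_k=\|u_k\|_{H_k}^2.$$

Apply Lemma 1 to the $nb_k$ losses of block $I_k$, and the Cauchy–Schwarz inequality to the resulting squares:

$$r_k\le g_k^\top u_k-\frac\beta2\,\frac{(g_k^\top u_k)^2}{nb_k}.\tag{5}$$

By (4) and Lemma 2,

$$\Phi_{k+2}\le\Big\|u_k-\frac1\beta H_{k+2}^{-1}g_k\Big\|^2_{H_{k+2}}
=\Phi_k+\frac{(g_k^\top u_k)^2}{nb_k}-\frac2\beta g_k^\top u_k+\frac1{\beta^2}g_k^\top H_{k+2}^{-1}g_k.\tag{6}$$

The identity $\det(H-vv^\top)=(1-v^\top H^{-1}v)\det H$ and the inequality $1-a\le\log(1/a)$ give

$$\frac{g_k^\top H_{k+2}^{-1}g_k}{nb_k}=1-\frac{\det H_k}{\det H_{k+2}}\le\log\frac{\det H_{k+2}}{\det H_k}.\tag{7}$$

Combining (5)–(7) with $b_k\le\tau$, we obtain

$$r_k\le\frac\beta2(\Phi_k-\Phi_{k+2})+\frac{n\tau}{2\beta}\log\frac{\det H_{k+2}}{\det H_k}.\tag{8}$$

Sum (8) over the blocks that meet $[1,T]$. Both terms telescope, separately over odd and even $k$. The first contributes at most $\frac\beta2(\Phi_1+\Phi_2)\le\beta n\epsilon D^2=n/\beta$.

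For the second, Cauchy–Schwarz gives

$$\sum_k\frac{\|g_k\|^2}{nb_k}\le\sum_k\sum_{t\in I_k}\sum_i\|\nabla f_{t,i}(w_k)\|^2\le nTL^2.$$

So every eigenvalue of every $H_k$ is at most $n\epsilon(1+TL^2/\epsilon)\le n\epsilon(1+T/64)$. The logarithms in (8) therefore sum to at most $2m\log(1+T/64)$. ∎

**Theorem 3:** Under Assumptions 1–4, Algorithm 1 satisfies, for all $T\ge1$ and $j\in V$,

$$\max\{R_T,R_{T,j}\}\le\frac{n\tau}\beta\Big(1+m\log\Big(1+\frac T{64}\Big)\Big).\tag{9}$$

If Assumption 5 also holds, then Algorithm 1 satisfies (2), for any $M_1,M_2>0$ and any $\hat L\in(0,L]$.

*Proof:* In the rounds of $S$ all agents play the same point, so Theorem 2 bounds the contribution of these rounds to either regret. Each of the at most $\tau-1$ other rounds contributes at most $nLD\le n/\beta$. This proves (9).

To deduce (2), we check that

$$\tau\le\frac{CD_1+D_2}{(1-\lambda)\mu D_2}.\tag{10}$$

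This is clear for $\tau=1$, because $\mu\le1$. If $\tau\ge2$, minimality of $\tau$ gives $[A(k+\tau-1{:}k)]_{ij}=0$ for some $i,j$ and $k\ge1$. By the definitions of $\mu$ and $D_2$ and by (3),

$$\tau\mu D_2\le\tau\pi_j(k)\le C\tau\lambda^{\tau-1}\le C(1+\lambda+\dots+\lambda^{\tau-1})\le\frac C{1-\lambda}.$$

Also $D_1\ge1$, since $z_{ii}(t)\le1$. Hence (10) holds.

Now $(M_1+M_2)^2\ge4M_1M_2$ and $\hat L\le L$ give $\tilde C_3\ge2nm^2\tau/\beta$. The right side of (9) is thus at most $\tilde C_3(1+\log T)$, and the other terms of (2) are nonnegative. ∎

**Remark 2 (cost):** Each agent evaluates one gradient per round, and stores only the gradients of its current phase, at most $2\tau$ of them. Once a phase-$(k+2)$ report exists, everyone has entered phase $k+1$, so nobody needs phase-$k$ reports any longer. Each agent may therefore keep only the reports of the two latest phases it has heard of. A message then has at most $2n(m+3)$ numbers, against $n+m$ in (1).

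**Remark 3 (shorter messages):** Messages of $n+m+3$ numbers suffice for (9) with $2n\tau$ in place of $\tau$. Order the reports by phase and then by agent. Let $c_j$ be the length of the longest initial segment of this list that agent $j$ has obtained. Each agent keeps lower bounds on $c_1,\dots,c_n$, with its own entry exact, and merges received bounds by entrywise maximum. It broadcasts these bounds, together with report number $1+(\text{smallest bound})$ if it holds that report.

Suppose everyone has the first $p$ reports and report $p+1$ exists. After $\tau$ rounds all bounds are at least $p$. From then on, every holder of report $p+1$ broadcasts it unless everyone already has it, so $\tau$ more rounds deliver it. At the start of round $t_k$, everyone has the reports of all earlier phases. The phase-$k$ reports therefore arrive within $2n\tau$ rounds, which is the only property of the network used to prove (9).

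## IV. A COUNTEREXAMPLE

We now show that the algorithm had to be changed. Take $n=2$, $m=1$, $\mathcal X=[0,1]$ and, for all $t$,

$$a_{ij}(t)=\tfrac12,\qquad f_{t,1}(x)=\tfrac12(x+1)^2,\qquad f_{t,2}(x)=\tfrac12(x-9)^2.$$

Fix an integer $q\ge162$. Assumptions 1–5 hold with $D=1$, $L=9$, $B=1$, $\gamma=1/3$ and $\alpha=2/q$. For Assumption 3, note that $\alpha(f')^2\le81\alpha\le1=f''$ for both losses. The parameters are $\beta=1/q$ and $\epsilon=q^2$.

**Theorem 4:** On this instance, from any initial decisions, DONSPA has $R_T\ge T$ for all $T\ge3q^2$. Moreover, for large $q$ it violates (2) at $T=3q^2$, even if $M_1$ and $M_2$ may be chosen among all eigenvalues that occur up to time $T$.

*Proof:* Both agents evaluate their gradients at $y(t)=\frac12(x_1(t)+x_2(t))$, so $\nabla_{t,1}\in[1,2]$ and $\nabla_{t,2}\in[-9,-8]$. For $t\ge q^2$ we have

$$z_{ii}(t)=\tfrac12,\qquad H_1(t)\le q^2+4t\le5t,\qquad H_2(t)\ge64t.$$

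Put $h_t=2q/t$. The projection in (1) is clipping to $[0,1]$, and $9/64\le1/7$. Hence

$$x_1(t+1)\le\max\{y(t)-h_t/5,\,0\},\qquad x_2(t+1)\le y(t)+h_t/7.$$

If $y(t)\ge h_t/5$, averaging gives $y(t+1)\le y(t)-h_t/35$. Otherwise it gives $y(t+1)\le h_t/5\le1/100$. In both cases,

$$y(t+1)\le\max\{y(t)-h_t/35,\ 1/100\}\qquad(t\ge q^2).$$

Since $\sum_{t=q^2}^{2q^2-1}h_t/35\ge q/35>1$, it follows that $y(t)\le1/100$ for all $t\ge2q^2$. In particular $x_2(t)\le1/50$ for these $t$.

However, $F_t'(x)=2x-8<0$ on $\mathcal X$, so $x^*=1$ and $F_t(x^*)=34$. Each round $t\ge2q^2$ adds at least $\frac12+\frac{81}2-\frac9{50}-34>6$ to $R_T$. Each earlier round adds at least $\frac12+32-34=-\frac32$. Therefore

$$R_T\ge6(T-2q^2)-3q^2\ge T\qquad(T\ge3q^2).$$

It remains to evaluate (2) at $T=3q^2$. Here $\pi_i(t)=\frac12$ and $z_{ii}(t)\in\{\frac12,1\}$, and $C=1$, $\lambda=\frac12$, $\hat L=1$ are admissible. So $\mu,D_1,D_2,D_3$ are absolute constants. All $H_i(t)$ with $t\le T$ lie in $[q^2,244q^2]$, which gives $(M_1+M_2)^2/(M_1M_2)\le247$. The right side of (2) is thus $O(q\log q)$, while $R_T\ge3q^2$. ∎

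**Remark 4:** The step of [1] that fails here is its equation (16). It replaces $\|x_j(t)-x^*\|^2_{H_i(t-1)}$ by $\|x_j(t)-x^*\|^2_{H_j(t-1)}$, although the agents have different matrices. In the example, the agent with the larger gradient eventually takes the smaller step, and the network moves to the worst point of $\mathcal X$.

On the same instance $\tau=1$, and Algorithm 1 has regret at most $2q(1+\log(1+T/64))$ by (9).

## V. CONCLUSION

The main theorem of [1] does not hold for its own algorithm, even on a fixed complete graph. Its inequality does hold, under the same assumptions, for a Newton step algorithm in which indexed agents relay block gradients and follow a waiting rule. All decisions then coincide outside at most $\tau-1$ rounds, and the rest of the proof is one telescoping sum. We leave open whether regret $O(\log T)$ on the global loss is attainable on these networks with messages whose length does not grow with $n$.
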